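# A Short Proof of Sample-Conditional Weighted Coverage in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi showed that quantile regression on a validation sample gives predictive sets whose weighted coverage, conditional on that sample, approaches the nominal level at a nearly minimax rate. We give a short proof of this theorem. Excluding a poorly covering threshold takes only one weight function, so no concentration inequality has to hold uniformly over the weights. The proof uses the inequalities of Markov and Jensen, the arithmetic–geometric mean inequality, and a count of the ways a linear threshold can split a finite set. It applies to every empirical minimizer and gives a slightly stronger bound with explicit constants. We also correct the hypothesis on ties in the two-sided statements.

## 1 Introduction and background

Suppose that $(X_i,Y_i)$, $i=1,\dots,n+1$, are i.i.d. pairs in $\mathcal X\times\mathcal Y$, and that the first $n$ are available for building a set that should contain $Y_{n+1}$ with probability $1-\alpha$, where $0<\alpha<1$. Split conformal methods [17] start from a fixed score $s:\mathcal X\times\mathcal Y\to\mathbb R$, fit a threshold $\hat h$ to the values $S_i=s(X_i,Y_i)$, and report
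$$
\widehat C_n(x)=\{y\in\mathcal Y\mid s(x,y)\le \hat h(x)\}.
$$
A constant threshold suffices for coverage on average over both the sample and the new covariate. Our interest is in what holds once the sample is fixed and the covariate is reweighted.

### 1.1 On weighted coverage

Fix a feature map $\phi:\mathcal X\to\mathbb R^d$, and let $\mathcal H$ be the space of functions $h_\theta(x)=\langle\theta,\phi(x)\rangle$. Jung et al. [10] and Gibbs, Cherian, and Candès [9] choose thresholds from such spaces using the quantile loss $\ell_\alpha(r)=\alpha[r]_++(1-\alpha)[-r]_+$ of Koenker and Bassett [11]. We study the split version,
$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{i=1}^n\ell_\alpha\big(h_\theta(X_i)-S_i\big),
\qquad \hat h=h_{\hat\theta}. \tag{1}
$$
Any measurable choice of minimizer is allowed. Write $P_n$ for the sample, or for its empirical distribution. The excess miscoverage under a bounded weight $w$ is
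$$
\Delta(w)=\mathbb E\Big[w(X_{n+1})\big(1\{Y_{n+1}\notin\widehat C_n(X_{n+1})\}-\alpha\big)\,\Big|\,P_n\Big].
$$
When $w$ is the indicator of a group, $\Delta(w)/\mathbb E[w(X)]$ is the amount by which miscoverage in that group exceeds $\alpha$.

### 1.2 Sample-conditional guarantees and their proofs

For constant thresholds, Vovk [16] controls $\Delta(1)$ by a single binomial tail, because a threshold that undercovers must fall below a fixed population quantile. Pournaderi [14] extends this reasoning to covariate shift. Both arguments rely on the ordering of the real line.

The main theorem of Duchi [7, Theorem 2] treats general $\phi$. It shows that with high probability
$$
\Delta(w)\lesssim\sqrt{\alpha\,\mathbb E[w(X)]\,\frac{d\log n}{n}}+\frac{d\log n}{n}
\qquad\text{for all } w\in\mathcal H \text{ with } 0\le w\le1,
$$
and a companion result [7, Theorem 3] treats signed weights. The proof controls the empirical process of the products $w(x)1\{s>h(x)\}$, uniformly in both factors and relative to their second moments. It combines a VC bound for products, localized Rademacher complexities, Talagrand's inequality, peeling, and a uniform lower bound on empirical second moments.

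One could shorten that route with relative deviation inequalities, due to Anthony and Shawe-Taylor [1] for sets and recently proved by elementary means for VC-subgraph classes by Portier [13]. One would still need a normalized symmetrization argument, a bound on the complexity of the product class, and a conversion between empirical and population normalizations.

We avoid the product process. Optimality in (1) imposes one inequality for every nonnegative weight, and a threshold is ruled out as soon as one of them fails. For each threshold we may therefore choose the most useful weight in advance. The weights then enter through an infimum *outside* the probability, at no cost.

The other ingredients are known. The optimality condition is classical [11] and is also the starting point of [7, 9]. Lemma 2 is a Chernoff bound, closely related to Csiszár's bound on the probability that an empirical distribution lies in a convex set [5]. Excluding finitely many infeasible candidates one at a time is standard in stochastic programming [12]. To reduce to finitely many thresholds we use a ghost sample [15] much larger than the real one, as Devroye [6] does. Arranging it in rows and averaging it out by convexity follows Catoni [3, 4]. Our contribution is to combine these devices so that only thresholds are ever counted.

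## 2 A single threshold revisited

We begin by bounding the chance that a given $\theta$ solves (1). Let $P$ be the law of $Z_i=(X_i,S_i)$, and write $Qf=\int f\,dQ$ for any distribution $Q$. Define
$$
\mathcal W=\{w\in\mathcal H\mid 0\le w\le1\},
\qquad
g_{\theta,w}(x,s)=w(x)\big(1\{s>h_\theta(x)\}-\alpha\big).
$$
Then $\Delta(w)=Pg_{\hat\theta,w}$, and $|g_{\theta,w}|\le1$ for $w\in\mathcal W$. Call $\theta$ *balanced* if
$$
\sum_{i=1}^n g_{\theta,w}(Z_i)\le0\qquad\text{for all }w\in\mathcal W .
$$

**Lemma 1.** *Every minimizer in (1) is balanced.*

*Proof.* The right derivative of $\ell_\alpha$ at $r$ is $\alpha-1\{r<0\}$. For $w\in\mathcal W$, the function $\eta\mapsto\sum_i\ell_\alpha(\hat h(X_i)+\eta w(X_i)-S_i)$ therefore has right derivative $-\sum_i g_{\hat\theta,w}(Z_i)$ at $0$. This is nonnegative because $\hat h+\eta w\in\mathcal H$. ∎

For a distribution $Q$ on $\mathcal X\times\mathbb R$, put
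$$
\rho(Q,\theta)=\inf_{w\in\mathcal W}Q\exp(-g_{\theta,w})\ \in[e^{-1},1].
$$
By dominated convergence, the infimum is unchanged if we restrict the coefficient vector of $w$ to a countable dense subset of its range. Thus $\rho$ raises no measurability issues.

**Lemma 2.** *Suppose that $Z_1,\dots,Z_n$ are independent with arbitrary laws $Q_1,\dots,Q_n$, and let $Q=\frac1n\sum_iQ_i$. Then for each fixed $\theta$,*
$$
\mathbb P(\theta\text{ is balanced})\le\rho(Q,\theta)^n .
$$

*Proof.* Fix $w\in\mathcal W$ and let $f=\exp(-g_{\theta,w})$. If $\theta$ is balanced, then $\prod_if(Z_i)\ge1$. Markov's inequality and the arithmetic–geometric mean inequality give
$$
\mathbb P(\theta\text{ is balanced})\le\prod_{i=1}^nQ_if\le(Qf)^n .
$$
Take the infimum over $w$. ∎

If $\hat\theta$ took values in a fixed set of $M$ vectors, summing over that set would give $\mathbb E[\rho(P,\hat\theta)^{-n}]\le M$. With high probability $\rho(P,\hat\theta)$ would then be close to $1$, which is a statement about all weights at once. The next section obtains essentially this inequality with no restriction on $\hat\theta$.

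## 3 Sharp bounds on weighted coverage

For $t\ge0$ and bounded nonnegative $w\in\mathcal H$, define
$$
\epsilon=\frac{2d\log\lceil n/d\rceil+4d+t}{n},
\qquad
r(w)=2\sqrt{\alpha(1-\alpha)\,\|w\|_\infty\,\mathbb E[w(X)]\,\epsilon}+4\|w\|_\infty\,\epsilon,
$$
where $\|w\|_\infty=\sup_x|w(x)|$. The two-sided bounds use the following condition, which excludes ties with a threshold:
$$
\mathbb P\big(S=h(X)\big)=0\qquad\text{for each fixed }h\in\mathcal H. \tag{2}
$$
It holds whenever the conditional law of $S$ given $X$ has no atoms, for example after adding independent continuous noise to the scores. We state and discuss the results first, and prove them in Sections 3.1–3.3.

**Theorem 1.** *For every distribution $P$ and every $t\ge0$, each of the following holds with probability at least $1-e^{-t}$, simultaneously for all bounded nonnegative $w\in\mathcal H$:*

*(a)* $\ \Delta(w)\le r(w)$;

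*(b)* $\ \Delta(w)\ge-r(w)-\mathbb E\big[w(X_{n+1})1\{S_{n+1}=\hat h(X_{n+1})\}\mid P_n\big]$.

*In particular, under (2), with probability at least $1-2e^{-t}$ we have $|\Delta(w)|\le r(w)$ for all such $w$.*

Taking $w$ to be an indicator gives a guarantee for groups, which may overlap.

**Corollary 1.** *With probability at least $1-e^{-t}$, every group $G$ with $1_G\in\mathcal H$ and $p_G=\mathbb P(X\in G)>0$ satisfies*
$$
\mathbb P\big(Y_{n+1}\notin\widehat C_n(X_{n+1})\mid X_{n+1}\in G,\,P_n\big)
\le\alpha+2\sqrt{\frac{\alpha(1-\alpha)\epsilon}{p_G}}+\frac{4\epsilon}{p_G}.
$$

When the model has an intercept, the weights may also change sign.

**Theorem 2.** *Assume (2) and that $\mathcal H$ contains the constants. With probability at least $1-2e^{-t}$, every bounded $w\in\mathcal H$ satisfies*
$$
|\Delta(w)|\le\|w\|_\infty\Big(2\sqrt{2\alpha(1-\alpha)\epsilon}+8\epsilon\Big).
$$

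**Comparison with the original statements.** In [7] the weights are $w=\langle u,\phi\rangle$ with $u$ in a bounded set. The notation there is $b_\phi(u)=\|w\|_\infty$, with $b_\phi$ the supremum of $b_\phi(u)$ over that set. Writing $\delta=(d\log n+t)/n$, Theorems 2 and 3 of [7] give the respective error bounds
$$
c\Big[\sqrt{b_\phi(u)\,\alpha\,\mathbb E[w(X)]\,\delta}+b_\phi\delta\Big]
\qquad\text{and}\qquad
c\Big[b_\phi(u)\sqrt{\alpha\delta}+b_\phi\delta\Big]
$$
for an unspecified constant $c$. Their failure probability is $2(1+\log_2n)e^{-t}+n^{-d}e^{-t}$.

For $n\ge2$ we have $\epsilon\le8\delta$, so our theorems give these bounds with $c=32$ and $c=64$, and with a smaller failure probability. For $n=1$ the original statements have content only when $t>1$, and then they follow from $|\Delta(w)|\le\|w\|_\infty$. Our bounds also replace $b_\phi$ by $b_\phi(u)$, $\alpha$ by $\alpha(1-\alpha)$, and $\log n$ by $1+\log\lceil n/d\rceil$. For the optimality of the rate up to logarithmic factors, see [2] and [7, Section 4].

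**The hypothesis on ties.** The bound on undercoverage, Theorem 1(a), needs no assumption, as in [7]. The reverse bound and the bound for signed weights are stated in [7] under the hypothesis that the scores are almost surely distinct. That hypothesis is not sufficient.

To see this, let $X$ be uniform on $[0,1]$, $S=X$, and $\phi(x)=(1,x)$. The scores are distinct, and for $n\ge2$ the unique solution of (1) is $\hat h(x)=x$. The set $\widehat C_n$ always covers, so $\Delta(1)=-\alpha$ for every $n\ge2$. With $t=\log n$, the stated bounds would force $\Delta(1)\to0$ in probability.

The proofs in [7] use distinctness only to assert that $\hat h$ almost surely interpolates at most $d$ sample points. Our two-sided bounds hold whenever that assertion does. If $n\le d$ they are trivial, since $\epsilon\ge4$. If $n>d$, the assertion implies (2). Indeed, if $\mathbb P(S=h(X))>0$ for some $h\in\mathcal H$, then with positive probability $h$ has zero empirical loss, and every minimizer interpolates all $n$ points.

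### 3.1 Proof of Theorems 1 and 2: building blocks

We need one standard counting fact, whose proof we recall in Appendix A.1.

**Lemma 3.** *Let $m\ge1$ be an integer and let $(x_i,s_i)_{i\le N}$ be any $N\le dm^2$ points. As $\theta$ ranges over $\mathbb R^d$, the vector $(1\{s_i>h_\theta(x_i)\})_{i\le N}$ takes at most $(em^2)^d$ values.*

The next lemma is the core of the proof.

**Lemma 4.** *With probability at least $1-e^{-t}$, we have $\rho(P,\hat\theta)\ge1-\epsilon$.*

*Proof.* Let $m=\lceil n/d\rceil$ and $M=(em^2)^d$. Generate the sample in two stages. First fill an $n\times m$ array with i.i.d. draws from $P$. Then, independently, choose one uniformly random position in each row, and let $Z_i$ be the entry chosen in row $i$. The $Z_i$ are i.i.d. with law $P$, and the unchosen entries are i.i.d. with law $P$ and independent of the $Z_i$.

Let $Q$ be the empirical distribution of all $nm$ entries. We estimate $\mathbb E[\rho(Q,\hat\theta)^{-n}]$ in two ways.

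*Condition on the array.* The $Z_i$ are now independent and uniform on their rows, and the average of their laws is $Q$. Call two parameters equivalent if their indicators $1\{s>h_\theta(x)\}$ agree on the array. Equivalent parameters have the same value of $\rho(Q,\cdot)$, and one is balanced exactly when the other is.

Since $nm\le dm^2$, Lemma 3 provides a set $\Theta$ of at most $M$ representatives, depending only on the array. The representative of $\hat\theta$ is balanced by Lemma 1, so Lemma 2 gives
$$
\mathbb E\big[\rho(Q,\hat\theta)^{-n}\mid\text{array}\big]
\le\sum_{\theta\in\Theta}\rho(Q,\theta)^{-n}\,\mathbb P(\theta\text{ is balanced}\mid\text{array})
\le M. \tag{3}
$$

*Condition on the sample.* Now $\hat\theta$ is fixed. For each $w\in\mathcal W$, the function $f=\exp(-g_{\hat\theta,w})$ takes values in $(0,e]$, so
$$
\mathbb E\big[\rho(Q,\hat\theta)\mid Z_1^n\big]
\le\mathbb E[Qf\mid Z_1^n]
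=\Big(1-\frac1m\Big)Pf+\frac1mP_nf
\le Pf+\frac em .
$$
Taking the infimum over $w$ yields
$$
\mathbb E\big[\rho(Q,\hat\theta)\mid Z_1^n\big]\le\rho(P,\hat\theta)+\frac em. \tag{4}
$$

The function $x\mapsto x^{-n}$ is convex and decreasing on $(0,\infty)$. Conditional Jensen's inequality with (4), followed by (3), therefore shows that
$$
\mathbb E\Big[\big(\rho(P,\hat\theta)+e/m\big)^{-n}\Big]\le\mathbb E\big[\rho(Q,\hat\theta)^{-n}\big]\le M .
$$
By Markov's inequality, with probability at least $1-e^{-t}$,
$$
\rho(P,\hat\theta)+\frac em\ge(Me^t)^{-1/n}\ge1-\frac{\log M+t}{n}.
$$
The lemma follows because $\log M=d+2d\log m$ and $e/m\le3d/n$. ∎

### 3.2 Proof of Theorem 1: nonnegative weights

Both $\Delta$ and $r$ are positively homogeneous, so it suffices to treat $w\in\mathcal W$. Work on the event of Lemma 4, which does not depend on $w$, and abbreviate
$$
g=g_{\hat\theta,w},\qquad\Delta=Pg,\qquad V=\alpha(1-\alpha)\mathbb E[w(X)].
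$$
For $\lambda\in[0,1]$ we have $\lambda w\in\mathcal W$, and hence $Pe^{-\lambda g}\ge1-\epsilon$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, it follows that
$$
\lambda\Delta\le\lambda^2Pg^2+\epsilon\qquad\text{for all }\lambda\in[0,1]. \tag{5}
$$

For part (a) we may assume $\Delta>0$. Every $I\in\{0,1\}$ satisfies
$$
(I-\alpha)^2=\alpha(1-\alpha)+(1-2\alpha)(I-\alpha).
$$
Together with $w^2\le w$, this gives $Pg^2\le V+(1-2\alpha)\Delta\le V+\Delta$. Choosing $\lambda=\Delta/(2(V+\Delta))$ in (5), we obtain $\Delta^2\le4\epsilon(V+\Delta)$. Thus
$$
\Delta\le2\epsilon+2\sqrt{\epsilon^2+V\epsilon}\le2\sqrt{V\epsilon}+4\epsilon .
$$
Applying this to $w/\|w\|_\infty$ for any nonzero bounded $w\ge0$ in $\mathcal H$ proves (a).

Part (b) follows by reflection. Because $\ell_{1-\alpha}(-x)=\ell_\alpha(x)$, the vector $-\hat\theta$ solves (1) for the scores $-S_i$ at level $1-\alpha$. The quantity $r(w)$ is unchanged when $1-\alpha$ replaces $\alpha$, and
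$$
1\{-s>-\hat h(x)\}-(1-\alpha)=-\big(1\{s>\hat h(x)\}-\alpha\big)-1\{s=\hat h(x)\}.
$$
So (a) for the reflected problem is exactly (b). Under (2) the last term in (b) vanishes, because $\hat h$ is independent of $Z_{n+1}$. A union bound gives the two-sided claim. ∎

### 3.3 Proof of Theorem 2: signed weights

By homogeneity, assume $\|w\|_\infty=1$. The functions $w_\pm=(1\pm w)/2$ belong to $\mathcal W$, and satisfy $w_+-w_-=w$ and $w_++w_-=1$. On the two-sided event of Theorem 1, linearity of $\Delta$ gives
$$
|\Delta(w)|\le r(w_+)+r(w_-)
\le2\sqrt{\alpha(1-\alpha)\epsilon}\,\Big(\sqrt{\mathbb E[w_+(X)]}+\sqrt{\mathbb E[w_-(X)]}\Big)+8\epsilon .
$$
The two expectations sum to $1$, so their square roots sum to at most $\sqrt2$. ∎

## 4 Conclusion and discussion

The coverage bounds for (1) all come from the single inequality $\rho(P,\hat\theta)\ge1-\epsilon$. Uniformity over the weights is part of the definition of $\rho$. So is adaptation to the variance, because rescaling a weight is the same as tuning the parameter in a Chernoff bound. This is why the proof needs no localization, peeling, or empirical second moments.

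The logarithmic factor enters only through Lemma 3. We have not determined whether it can be removed from Theorem 1.

## A Technical proofs

### A.1 Proof of Lemma 3

The Sauer–Shelah lemma [18] states that a family of subsets of $\{1,\dots,N\}$ shattering no set of size $d+1$ has at most $\sum_{j\le d}\binom Nj$ members. For $N\le dm^2$ this is at most $\sum_{j\le d}\binom{dm^2}{j}\le(em^2)^d$. We check the hypothesis by the usual linear dependence argument [8].

Given a set $I$ of $d+1$ indices, choose $a\ne0$ with $\sum_{i\in I}a_i\phi(x_i)=0$. Then
$$
\kappa=\sum_{i\in I}a_i\big(s_i-h_\theta(x_i)\big)
$$
does not depend on $\theta$. Replacing $a$ by $-a$ if necessary, we may assume that either $\kappa<0$, or $\kappa=0$ and some $a_i>0$.

Suppose that some $\theta$ had $s_i>h_\theta(x_i)$ for exactly those $i\in I$ with $a_i>0$. Every term of the sum would be nonnegative, and the terms with $a_i>0$ would be positive. This is impossible in both cases, so $I$ is not shattered. ∎

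### A.2 Signed weights without an intercept

This section is not needed for Theorems 1 and 2. The preliminary result [7, Theorem 1] does not adapt to $\alpha$ or $\mathbb E[w(X)]$, but it allows signed weights without an intercept. The same argument handles that case.

Suppose that $\hat h$ almost surely interpolates at most $d$ sample points. For $w\in\mathcal H$ with $|w|\le1$, the derivative calculation in Lemma 1 gives
$$
\sum_{i=1}^n g_{\hat\theta,w}(Z_i)\le\sum_{i:\,S_i=\hat h(X_i)}[-w(X_i)]_+\le d .
$$
Enlarge $\mathcal W$ to all such $w$, and replace $0$ by $d$ in the definition of balance. The bound in Lemma 2 gains a factor $e^d$, so Lemma 4 and (5) hold with $\epsilon'=\epsilon+d/n$ in place of $\epsilon$.

If $\epsilon'\le1$, take $\lambda=\sqrt{\epsilon'}$ in (5) and use $Pg^2\le1$. Otherwise use $|\Delta(w)|\le1$. Since the enlarged class is symmetric, with probability at least $1-e^{-t}$,
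$$
|\Delta(w)|\le2\|w\|_\infty\sqrt{\epsilon+d/n}\qquad\text{for all bounded }w\in\mathcal H .
$$
For nonnegative weights, (5) similarly gives $\Delta(w)\le2\|w\|_\infty\sqrt\epsilon$ with no assumption on ties. For $n\ge2d$ these are the bounds of [7, Theorem 1] up to numerical constants, which we have not tried to match.
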